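# Does SurFree need a gradient to get past corners? The case of convex adversarial regions with few features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Theoretical comparisons of `SurFree` with gradient-estimating attacks usually model the decision boundary as a hyperplane. This paper allows corners, where a random search is expected to stall. We consider adversarial regions that are convex, stable under amplification of the perturbation, and determined by $m$ linear features of a $D$-dimensional input, with $D$ exceeding $m/\varepsilon^2$ by logarithmic factors. The start is an interior point whose perturbation lies mostly outside the feature space. We prove that `SurFree` with an exact circle search gets within a factor $1+\varepsilon$ of the minimal distortion, with probability 0.9, in $D\cdot\mathrm{poly}(m,1/\gamma,1/\varepsilon)$ iterations up to logarithms. Here $\gamma$ is the aperture of the region, and no smoothness is needed. Every attack needs $\Omega(D)$ operations on a randomly oriented copy of the region, so gradient estimation improves the dependence on $D$ by logarithms at most. The circle matters. Moving instead to the best point of each random plane changes nothing on a hyperplane, but takes $e^{\Omega(m)}$ iterations on an intersection of $m$ half-spaces that the circle search solves in polynomially many.**

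***Index Terms*—Adversarial examples, black-box, random search, potential theory**

## I. Introduction

A decision-based attack looks for a small perturbation that changes the output of a classifier, and it observes labels only. Some attacks spend most of their queries estimating the normal to the decision boundary. `SurFree` [2] estimates nothing: it draws a random plane and searches along a circle in that plane. `CGBA` [3] combines the two ideas.

Gesny, Giboulot and Furon [1] ask when the estimation is worth its cost. On a hyperplane, they find that both attacks progress at a rate proportional to $1/D$, and that the estimation gains a factor governed by the cost of the search. They also name convergence to the nearest adversarial example as the main theoretical challenge.

A hyperplane is a favourable case for random search, because almost every plane contains a better point. Corners appear as soon as several conditions must hold together. Where $m$ orthogonal facets meet, only a fraction $2^{-m}$ of the directions point into the region. One may thus expect `SurFree` to be trapped and the gradient to become indispensable.

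This paper proves that `SurFree` is not trapped. Its iteration has two descriptions in [1]: follow the circle until it leaves the adversarial region, or move to the best point of the plane. They agree on a hyperplane and behave very differently at corners.

- **The circle search converges** (Theorem 1). The number of iterations is nearly linear in $D$ and polynomial in the number of features, the inverse aperture and the inverse accuracy. This holds for the convex regions of Sec. III-A, in large enough dimension and from a noisy interior start. The bound involves neither the curvature nor the number of facets.
- **The greedy search jams** (Theorem 2). On suitable polyhedra, a search that collects at least half of the gain available in each random plane needs exponentially many iterations. The start need not be near a corner.
- **No attack beats the linear dependence on $D$** when the orientation of the region is unknown (Proposition 4).

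As in the analysis of [1], the circle search is exact and the pixel range is ignored. All proofs are in the appendix.

## II. Related Work

### A. Watermarking Literature

Oracle attacks were first designed against watermark detectors [4]. The Blind Newton Sensitivity Attack [5] linearizes the boundary around a sensitive point, at a cost proportional to the dimension. Its guarantee for convex regions relies on a differentiable boundary. Earl [6] dropped the gradient estimation and inspired `SurFree`.

### B. Adversarial Machine Learning Literature

The analyses of `SurFree` in [1], [2] concern a hyperplane. Those of HopSkipJump [7] and `GeoDA` [8] need a Lipschitz gradient or a bounded curvature.

General convex regions can be attacked with heavier tools. Nelson et al. [9] use a randomized cutting-plane method. Lee, Sidford and Vempala [10] optimize over a convex body with $\tilde O(D^2)$ membership queries, by estimating gradients and feeding them to a cutting-plane method. Vempala [11] proves a nearly quadratic lower bound in that model. Our aim is not to improve these algorithms. Theorem 1 concerns an existing attack, which keeps only its current point and knows nothing about the region.

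### C. Random Search and Random Walks

Exact search along random lines is efficient on smooth convex functions [12]. Steepest descent can stall at a kink [13], and evolution strategies can stall on a sharp ridge [14]. Theorem 2 is a quantitative result of this kind, valid for every start and every greedy rule.

Walks along random chords of a body are known as stochastic billiards [15]. Dieker and Vempala [16] prove rapid mixing for a cosine law of directions under a curvature bound. For uniform directions, the transition kernel is the double-layer kernel of electrostatics, a fact used in numerical analysis [17]. Its link with interior and exterior energies goes back to Poincaré [18], and Proposition 1 is an explicit form of that classical argument. To our knowledge, the reduction of `SurFree` to this walk and the resulting convergence bound are new.

## III. Problem Statement and Main Bricks

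### A. Problem statement

The original image is the origin of $\mathbb R^D$. Let $F$ be a subspace of dimension $m\ge3$, the feature space, and let $P$ be the orthogonal projector onto it. The adversarial region is
$$\mathcal O=\{x:Px\in\mathcal C\},\qquad \mathcal C\subset F.$$
We make three assumptions.

- **(A1)** $\mathcal C$ is nonempty, closed and convex, and $0\notin\mathcal C$.
- **(A2)** An amplified adversarial perturbation stays adversarial: $\lambda\mathcal C\subset\mathcal C$ for $\lambda\ge1$.
- **(A3)** $\mathcal C$ has *aperture* $\gamma\in(0,1]$: some unit vector $e\in F$ satisfies $\nu\cdot e\ge\gamma$ for the inner unit normal $\nu$ of every supporting hyperplane.

By (A2), a linear form bounded below on $\mathcal C$ is nonnegative on $\mathcal C$. Hence $\mathcal O$ is an intersection of half-spaces $\{a\cdot x\ge b\}$ with $b\ge0$. For the same reason, (A3) holds whenever $\mathcal C$ contains a ball with centre $\xi$ and radius $\gamma\|\xi\|$.

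One example is the removal of a watermark that is detected by any of several linear tests, all of which fire on the original. Another is the targeted attack on the least likely class of a linear classifier.

Let $x^*\in F$ be the point of $\mathcal O$ nearest to the origin, and $d^*=\|x^*\|$. Convexity gives
$$x^*\cdot(x-x^*)\ge0\qquad\text{for all }x\in\mathcal O.\tag{1}$$
For an iterate $x(i)$, write $d(i)=\|x(i)\|$ and $u(i)=x(i)/d(i)$. Let $\theta(i)$ be the angle between $x(i)$ and $x^*$. By (1), $d^*/d(i)\le\cos\theta(i)$.

### B. SurFree

At $x=du$, draw a uniform unit vector $v\perp u$. The half-circle with diameter $[0,x]$ on the side of $v$ consists of the points
$$x'=\frac{x+h\,d\,v}{1+h^2},\qquad \|x'\|^2=\frac{d^2}{1+h^2},\qquad h\ge0.\tag{2}$$
Consider the set
$$S=\Big\{\zeta\perp u:\ \frac{d(u+\zeta)}{1+\|\zeta\|^2}\in\mathcal O\Big\}.\tag{3}$$
Each half-space imposes $d\,a\cdot(u+\zeta)\ge b(1+\|\zeta\|^2)$ with $b\ge0$. So $S$ is convex, closed, bounded by (1), and contains $0$.

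The **circle search** moves to the point (2) with $h=h(v):=\max\{h:hv\in S\}$. If $h(v)=0$, it uses $-v$ instead. The new point lies on $\partial\mathcal O$.

A **greedy search** is any rule that takes $x\in\partial\mathcal O$ to a point $x'\in\partial\mathcal O$ of the plane $\mathrm{span}(u,v)$ such that
$$\frac1{\|x'\|}-\frac1d\ \ge\ \frac12\Big(\frac1{d^\circ}-\frac1d\Big).\tag{4}$$
Here $d^\circ$ is the least distortion available in that plane. Moving to the best point of the plane is one such rule.

### C. Coulomb energy

Let $\omega_m$ be the area of the unit sphere of $\mathbb R^m$, and $G(\xi)=\|\xi\|^{2-m}/((m-2)\omega_m)$. All measures below are positive, finite and compactly supported. The potential of $\mu$ is $U_\mu=G*\mu$, and its energy is [19]
$$\mathcal E(\mu)=\int U_\mu\,d\mu=\|\nabla U_\mu\|_2^2 .$$

A *test function* is a potential convolved with a centred isotropic Gaussian. It is smooth, positive and superharmonic, it vanishes at infinity, and its gradient is $O((1+\|\xi\|)^{1-m})$. As the Gaussian shrinks, the test functions built from $\mu$ increase to $U_\mu$. Their gradients converge in $L^2$ if $\mathcal E(\mu)<\infty$.

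For $\xi\in\partial\mathcal C$, the kernel of the walk along uniformly oriented chords is
$$\mathcal Kf(\xi)=\frac2{\omega_m}\int_{\partial\mathcal C}f(\xi')\,\frac{\nu(\xi')\cdot(\xi-\xi')}{\|\xi-\xi'\|^m}\,dS(\xi').$$

**Proposition 1.** *Let $\mathcal C\subset\mathbb R^m$, $m\ge3$, be closed and convex with aperture $\beta$. Let $\mu$ be a measure of finite energy on $\partial\mathcal C$. Then*
$$\int\mathcal KU_\mu\,d\mu\le\Big(1-\frac{\beta^2}5\Big)\mathcal E(\mu).$$
*Moreover, $\int\mathcal Kf\,d\mu\le\|\nabla f\|_2\sqrt{\mathcal E(\mu)}$ for every test function $f$.*

The contraction depends on the aperture only. It does not depend on the solid angle of the corners, which may be exponentially small.

## IV. Comparison of the Circle Search and the Greedy Search

### A. About the circle search

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (A1)–(A3) and let $\varepsilon\in(0,1]$. Suppose that the ball of radius $r>0$ around $x(0)$ lies in $\mathcal O$, and that $\|Px(0)\|\le\varepsilon d(0)/30$. Set*
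$$\Lambda=\ln\frac{D\,d(0)^2}{\gamma\,\varepsilon\,r\,d^*},$$
*and suppose that $D\ge C_0\Lambda(m+\Lambda)/\varepsilon^2$. Then, with probability at least $0.9$, `SurFree` with the circle search satisfies*
$$d(N)\le(1+\varepsilon)\,d^*\qquad\text{for all }N\ge C_0\,\frac{m^4\Lambda^3}{\gamma^{10}\varepsilon^5}\,D .$$

The condition on $Px(0)$ says that most of the initial perturbation is useless noise. For comparison, an isotropic direction has a component of relative size about $\sqrt{m/D}$ in $F$.

The proof has two ingredients, both stated under the assumptions of the theorem. Call an iterate *regular* if
$$d\ge(1+\varepsilon)d^*\qquad\text{and}\qquad\|Px-x^*\|\le\varepsilon d/4 .$$

**Proposition 2.** *With probability at least $0.95$, every iterate $x(i)$ with $i\le e^{20\Lambda}$ and $d(i)\ge(1+\varepsilon)d^*$ is regular.*

A regular iterate has a substantial component outside $F$, which lets its features move in every direction of $F$. With a large absolute constant $C_1$ and $c=10^{-4}/C_1$, define
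$$\kappa=\frac{\sqrt\varepsilon}2,\qquad \beta=\gamma\kappa,\qquad T=\Big\lceil\frac{C_1m\Lambda}{\beta^2}\Big\rceil,\qquad \tau=\frac{c\,\beta^4}{m^{3/2}\sqrt{\Lambda D}}.\tag{5}$$
Step $i$ leads from $x(i-1)$ to $x(i)$. It is *long* if $h>\tau$ or $i=1$, and *short* otherwise.

**Proposition 3.** *For every $i\ge1$, the following event has probability at most $e^{-30\Lambda}$: the iterates $x(i-1)$ and $x(i)$ are regular, step $i$ is long, and the next $T$ steps are short.*

This is why corners do not trap the attack. A long step spreads the law of the features over $\partial\mathcal C$, which bounds its energy. A short arc is almost a chord, so Proposition 1 applies to a run of short steps. The energy then decays geometrically, and so does the probability of the run.

### B. About the greedy search

**Theorem 2.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $\mathcal O=\{x:a_j\cdot x\ge1,\ 1\le j\le m\}$ be nonempty. Let $L$ be an integer such that*

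- $\max(C_2,\ln m)\le L\le m$ *and* $d^*\ge C_2L^{3/2}$;
- *the Gram matrix of any $L$ of the $a_j$ has its eigenvalues in $[1/2,2]$.*

*Then, from every start on $\partial\mathcal O$, random planes with any greedy search satisfy*
$$\mathbb E\Big[\frac{d^*}{d(N)}\Big]\le\mathbb E[\cos\theta(N)]\le2\cos\theta(0)+Ne^{-c_2L}.$$

On a hyperplane, $\mathbb E[\sin^2\theta]$ is multiplied by $1-1/(D-1)$ at each iteration [1]. Here an initial direction far from $x^*$ stays far from it for a time exponential in $L$. The greedy search uses up its distance to the facets faster than it turns towards the optimum. The circle search reduces the distortion only by the second-order amount in (2).

### C. About gradient estimation

Call *operation* either a label query, or an exact search in a plane spanned by one new vector and one vector in the span of those already used. The start $x(0)$ counts as used. A `CGBA` iteration with $Q$ estimation queries consists of $Q+1$ operations.

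**Proposition 4.** *Apply to $\mathcal O$ a uniformly random orthogonal map fixing $x(0)$. The output of any attack making $J$ operations satisfies*
$$\mathbb E[\cos^2\theta]\le\cos^2\theta(0)+\frac{J+1}{D-1}.$$

In Theorem 1, $\cos\theta(0)\le1/30$. Reaching $2d^*$ with probability $0.9$ then takes at least $D/5$ operations. So, on every region and start covered by Theorem 1, and for an unknown orientation, no gradient estimator and no allocation schedule saves more than a factor $O(m^4\Lambda^3\gamma^{-10}\varepsilon^{-5})$ in operations.

## V. Examples

We apply the two theorems to explicit classifiers, with $m$ large and $\varepsilon=1/2$. Let $e_1,\dots,e_m$ be an orthonormal basis of $F$ and $\mathbf 1=\sum_je_j$.

*a) Max-pooling.* Take $a_j=e_j$. Then $d^*=\sqrt m$ and $\gamma=m^{-1/2}$. Theorem 2 applies with $L$ of order $m^{1/3}$.

*b) A narrow corner.* Take $a_j=e_j-(1-\frac1m)\frac{\mathbf 1}m$. The point $m\mathbf 1$ meets every constraint with equality, and averaging the constraints gives $\mathbf 1\cdot x\ge m^2$. Hence $d^*=m^{3/2}$. Since $\|a_j\|\le1$ and $a_j\cdot\mathbf 1=1/m$, we may take $\gamma=m^{-3/2}$. The Gram matrix is $I-(1-m^{-2})\mathbf 1\mathbf 1^\top/m$, and its principal submatrices of size at most $m/2$ have eigenvalues in $[1/2,1]$. Theorem 2 applies with $L$ of order $m$.

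Take any start and dimension admitted by Theorem 1. The greedy search starts at the boundary point on the same ray. Since $\cos\theta(0)\le1/60$, Theorem 2 and Markov's inequality give the last column of Table I.

TABLE I: Iterations needed to reach distortion $2d^*$. Each entry holds with probability at least 0.9.

| Region | Circle search | Greedy search |
|---|---|---|
| Max-pooling | $O(m^9\Lambda^3D)$ | $\exp(\Omega(m^{1/3}))$ |
| Narrow corner | $O(m^{19}\Lambda^3D)$ | $\exp(\Omega(m))$ |

Admissible starts with $\Lambda=O(\ln D)$ exist. One may add a vector of $F^\perp$ of norm $200d^*$ to any point of $F$ within distance $1/2$ of $2x^*$, and take $r=1/2$. With $D=\Theta(m\ln m)$, the narrow corner thus separates a polynomial in $D$ from $\exp(\Omega(D/\ln D))$.

## VI. Conclusions

For the convex regions and starts considered here, corners do not make gradient estimation necessary. `SurFree` approaches the minimal distortion with a dependence on $D$ that is optimal up to logarithms. It owes this to the circle: a search that does better at each iteration can do exponentially worse overall.

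The results have limits. Theorem 1 does not cover non-convex regions, regions that use all $D$ dimensions, or searches of finite precision. Its exponents and the constants of both theorems are not optimized, and no experiment is reported. Gradient estimation may still save a large polynomial factor in $m$, $1/\gamma$ or $1/\varepsilon$.

## Proof of Proposition 1

Write $U=U_\mu$ and $\mathcal E=\mathcal E(\mu)$. Let $f$ be Lipschitz with the decay of a test function. Integrating along the rays from $\xi$ gives $f(\xi)=\int\nabla f\cdot\nabla G(\cdot-\xi)$. Hence
$$\int f\,d\mu=\int_{\mathbb R^m}\nabla f\cdot\nabla U\le\|\nabla f\|_2\sqrt{\mathcal E}.\tag{6}$$

Now let $f$ be a test function and $\xi\in\partial\mathcal C$. For a uniform direction $\vartheta$, let $t\in[0,\infty]$ be the length of the ray $\xi+\mathbb R_+\vartheta$ inside $\mathcal C$. The solid-angle formula gives
$$\mathcal Kf(\xi)=2\,\mathbb E[f(\xi+t\vartheta);\,t>0],$$
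with $f=0$ at infinity. Convexity gives $\mathbb P(t>0)\le1/2$. Integrating along each ray up to its exit and using $f\ge0$, we get
$$\mathcal Kf(\xi)\le f(\xi)-2\int_{\mathcal C}\nabla f\cdot\nabla G(\cdot-\xi).$$
Integration against $\mu$ yields
$$\int\mathcal Kf\,d\mu\le\int_{\mathbb R^m\setminus\mathcal C}\nabla f\cdot\nabla U-\int_{\mathcal C}\nabla f\cdot\nabla U.$$
Cauchy–Schwarz proves the second claim. Letting $f$ increase to $U$ gives
$$\int\mathcal KU\,d\mu\le\mathcal E-2\int_{\mathcal C}\|\nabla U\|^2.\tag{7}$$

Take the vector $e$ of (A3) as the last axis. Then $\mathcal C$ is the epigraph of a $(1/\beta)$-Lipschitz function $H$. The reflection $R(\zeta,z)=(\zeta,2H(\zeta)-z)$ preserves volume, exchanges the two sides of $\partial\mathcal C$, and is $(1+2/\beta)$-Lipschitz. Let $\tilde f$ equal $f$ on $\mathcal C$ and $f\circ R$ elsewhere. Then
$$\|\nabla\tilde f\|_2^2\le\frac{10}{\beta^2}\int_{\mathcal C}\|\nabla f\|^2 .$$
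Since $\tilde f=f$ on the support of $\mu$, applying (6) to $\tilde f$ and letting $f$ increase to $U$ gives $\int_{\mathcal C}\|\nabla U\|^2\ge\beta^2\mathcal E/10$. Insert this in (7). ∎

## Proof of Proposition 2

Put $s=(Px-x^*)/d$ and $Z=\|s\|^2$. Consider a step from a regular iterate. Let $v$ be the direction actually used, $w=Pv$ and $\bar h=\min(h,1)$. Primes denote values after the step.

*A pathwise inequality.* From (2),
$$s+hw=\sqrt{1+h^2}\,s'+h^2x^*/d .$$
By (1), $x^*\cdot s'\ge0$, so $Z'\le\|s+hw\|^2/(1+h^2)$. It follows that
$$Z'\le Z+2\bar h\,v\cdot s+6\bar h^2\|w\|^2.\tag{8}$$
This is immediate for $h\le1$. For $h>1$, use $Z'\le Z/2+\sqrt Z\|w\|+\|w\|^2$ together with $3\sqrt Z\|w\|\le Z/2+9\|w\|^2/2$.

*A point of $S$.* The point $\tilde x=x-ds$ has features $x^*$, so it is adversarial. Moreover,
$$x\cdot\tilde x-\|\tilde x\|^2=(Px-x^*)\cdot x^*\ge0 .$$
By (A2), the orthogonal projection of $x$ on the ray through $\tilde x$ is therefore adversarial too. In the coordinates (3), this projection is
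$$\zeta_0=-\frac{s-(s\cdot u)u}{1-s\cdot u}.$$
As $\|s\|\le1/4$, the point $\zeta_0$ belongs to the convex set $\bar S=S\cap\{\|\zeta\|\le1\}$.

*The linear term.* Let $n=D-1$. The field $(\zeta-\zeta_0)\|\zeta\|^{2-n}$ has a locally integrable gradient. Its flux out of $\bar S$ is nonnegative because $\zeta_0\in\bar S$. The divergence theorem gives
$$2\int_{\bar S}\|\zeta\|^{2-n}d\zeta+(n-2)\,\zeta_0\cdot\int_{\bar S}\frac{\zeta}{\|\zeta\|^n}\,d\zeta\ge0 .$$
In polar coordinates this reads $-\zeta_0\cdot\mathbb E[\bar hv]\le\mathbb E[\bar h^2]/(n-2)$, for a uniform $v$ whose sign is never changed.

From an interior point, the sign is indeed never changed. From a boundary point with supporting normal $\nu\in F$, the condition $h(v)>0$ forces $\nu\cdot v\ge0$. A regular iterate has $\|Pu\|<1$, so $\nu\cdot v\neq0$ almost surely. At most one sign then moves, and the sign rule doubles both expectations. In both cases,
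$$\mathbb E[\bar h\,v\cdot s]\le\frac54\,\frac{\mathbb E[\bar h^2]}{D-3}\le\frac2D\,\mathbb E[\bar h^2].\tag{9}$$

*Summation.* By (2), along any trajectory,
$$\sum\bar h^2\le\frac1{\ln2}\sum\ln(1+h^2)\le3\Lambda .$$
Given the past, $\|w\|^2$ is stochastically dominated by the squared norm of $m$ coordinates of a uniform unit vector of $\mathbb R^n$. Writing that vector as a normalized Gaussian, Jensen's inequality gives $\mathbb E\,e^{n\|w\|^2/4}\le2^{m/2}$. The expected maximum of $\|w\|^2$ over $e^{20\Lambda}$ steps is thus $O((m+\Lambda)/D)$.

By (1), $Z(0)\le\|Px(0)\|^2/d(0)^2\le\varepsilon^2/900$. Stop at the first non-regular iterate, or at time $\lfloor e^{20\Lambda}\rfloor$. By (8) and (9), the stopped value of $Z$ has expectation at most
$$\frac{\varepsilon^2}{900}+O\Big(\frac{\Lambda(m+\Lambda)}D\Big)\le\frac{\varepsilon^2}{320}$$
for $C_0$ large. If the claim fails, the stopped value exceeds $\varepsilon^2/16$, because $d$ is non-increasing. Markov's inequality concludes. ∎

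## Proof of Proposition 3

Scale so that $d^*=1$. Put $\delta=\beta^2/100$ and $\eta=\delta/(10m)$. Since $D\ge\Lambda m/\kappa^4$, the choices (5) give
$$\frac{2(T+1)\tau}{\kappa^2}\le\eta,\qquad \frac{D\tau^2}{\kappa^2\eta}\le\frac\delta{10},\qquad \frac{32\,\tau\sqrt{mD}}{\kappa\beta}\le\delta.\tag{10}$$
We choose $C_0$ after $C_1$, large enough that $\ln(1/c)\le\Lambda$. The constants in $O(\cdot)$ below then do not depend on $C_1$.

**Step 1: freezing the covariance.** Let $p$ be the density of $m$ coordinates of a uniform unit vector of $\mathbb R^{D-1}$. It is proportional to $(1-\|w\|^2)_+^{(D-m-3)/2}$ and is at most $D^{m/2}$. Given the current iterate, $w=Pv$ is distributed as $\Sigma^{1/2}$ times a vector of density $p$, where
$$\Sigma=I-aa^\top,\qquad a=Pu.$$
At a regular iterate, $\|a\|\le\frac1{1+\varepsilon}+\frac\varepsilon4\le1-\frac\varepsilon4$. Hence $\|a\|^2\le1-\kappa^2$.

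Take a $\tau$-net of the ball $\{\|a\|^2\le1-\kappa^2\}$ made of at most $(3/\tau)^m$ of its points. Cover $[1,d(0)]$ by $O(\Lambda)$ intervals $[d_1,2d_1]$. Fix a net point $a_0$ and one interval, and add to the event the conditions
$$\|a(i)-a_0\|\le\tau,\qquad d(i)\in[d_1,2d_1].$$
There are $e^{O(m\Lambda)}$ such choices.

A short step moves $a$ by at most $\tau$. During the next $T$ short steps, we therefore have $\|a-a_0\|\le(T+1)\tau$ and $d\in[d_1/2,2d_1]$.

Apply the map $W=(I-a_0a_0^\top)^{-1/2}$ to $F$. From now on $\xi=WPx$, and $w$, $\mathcal C$, $\nu$, $\Sigma$ refer to the new coordinates. The singular values of $W$ lie in $[1,1/\kappa]$. So $\mathcal C$ has aperture $\beta$ and $\|\xi\|\le d/\kappa$. By (10), $\|\Sigma-I\|\le\eta$ during the run of short steps.

**Step 2: the law of one step.** By (2), a step with parameter $h>0$ that ends at $\xi'\in\partial\mathcal C$ has
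$$\pm w=\Psi(\xi',h):=\frac{\xi'-\xi}{hd}+\frac{h\xi'}d.$$
Let $p_\Sigma$ be the density of $w$. By the area formula, the law of $(\xi',h)$ on $\{h>0\}$ has a density with respect to $dS\,dh$ that is at most
$$2\,p_\Sigma(\Psi)\Big(\frac{1+h^2}{hd}\Big)^{m-1}\Big[\frac{\nu(\xi')\cdot(\xi-\xi')}{h^2d}+\frac1\kappa\Big].\tag{11}$$

For $dS$-almost every $\xi$, the tangent cone of $\mathcal C$ is a half-space. From such a point, one of $\pm w$ almost surely points strictly inside, so $h>0$. Bound (11) then accounts for the whole law of the step.

For $0\le j\le T$, let $\mu_j$ be the law of $\xi(i+j)$ restricted to the following event: $x(i-1)$ and $x(i)$ are regular, the two conditions of Step 1 hold, step $i$ is long, and steps $i+1,\dots,i+j$ are short. We must bound the mass of $\mu_T$. All these measures are supported in the ball of radius $d(0)/\kappa$.

**Step 3: the initial energy.** A long step has $\min(\tau,r/d(0))\le h\le d(0)$. Before step $i$, regularity gives $\Sigma\succeq\kappa^2I$. By (11), $\mu_0$ has density $e^{O(m\Lambda)}$ with respect to $dS$.

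Write $\partial\mathcal C$ as a graph over $\mathbb R^{m-1}$, so that $dS\le d\zeta/\beta$. The integral of $\|\zeta\|^{2-m}$ over the centred ball of radius $R$ in $\mathbb R^{m-1}$ is $\omega_{m-1}R$. Hence the potential of $\mu_0$ is $e^{O(m\Lambda)}$ on its support, and
$$\mathcal E(\mu_0)\le e^{O(m\Lambda)}.\tag{12}$$

**Step 4: short arcs are almost chords.** Let $h\le\tau$, $w_0=(\xi'-\xi)/(hd)$ and $\varsigma=\tau^2/(\kappa^2\eta)$. Since $\|\Psi-w_0\|\le\tau/\kappa$,
$$\Psi^\top\Sigma^{-1}\Psi\ge(1-\eta)^2\|w_0\|^2-\varsigma .$$
Let $q$ be the probability density obtained by dilating $p$ by the factor $\sqrt{1+\varsigma}/(1-\eta)$. The explicit form of $p$ and (10) give
$$(1+h^2)^{m-1}p_\Sigma(\Psi)\le(1+\tau^2)^m(1-\eta)^{-3m/2}(1+\varsigma)^{D/2}q(w_0)\le(1+\delta)\,q(w_0).$$

Insert this in (11), substitute $\rho=hd$ and integrate. Because $q$ is a radial probability density,
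$$\int_0^\infty q(z/\rho)\,\rho^{-m-1}d\rho=\frac1{\omega_m\|z\|^m}.$$
The first term of (11) therefore contributes at most $(1+\delta)\mathcal K$. With $q_\rho=\rho^{-m}q(\cdot/\rho)$, the second contributes at most $(1+\delta)\mathcal R$, where
$$\mathcal Rf(\xi)=\frac4{\kappa d_1}\int_0^{2\tau d_1}\rho\int_{\partial\mathcal C}q_\rho(\xi'-\xi)f(\xi')\,dS(\xi')\,d\rho .$$
By induction, every $\mu_j$ is absolutely continuous with respect to $dS$, and for every $f\ge0$,
$$\int f\,d\mu_{j+1}\le(1+\delta)\int(\mathcal K+\mathcal R)f\,d\mu_j.\tag{13}$$

**Step 5: the remainder is small.** For a vector $w$ of density $p$, integration by parts in the radius gives
$$\|\nabla p\|_1=(m-1)\,\mathbb E\|w\|^{-1}\le(m-1)\sqrt{\frac{D-3}{m-2}}\le2\sqrt{mD}.$$
Hence $\|\nabla q_\rho\|_1\le2\sqrt{mD}/\rho$.

Let $\mu$ be a measure of finite energy on $\partial\mathcal C$, and $f$ a test function. Integrating along the axis of the epigraph,
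$$\int_{\partial\mathcal C}(\mu*q_\rho)f\,dS\le\frac1\beta\int_{\mathbb R^m}\Big[(\mu*\|\nabla q_\rho\|)\,f+(\mu*q_\rho)\,\|\nabla f\|\Big].$$
Since $\|\nabla q_\rho\|$ is radial and $f$ is superharmonic, the integral of the first term is at most $\|\nabla q_\rho\|_1\int f\,d\mu$. For the second term, $\mu=-\Delta U_\mu$ and Young's inequality give $\|\mu*q_\rho\|_2\le\|\nabla q_\rho\|_1\sqrt{\mathcal E(\mu)}$. With (6) and (10), we obtain
$$\int\mathcal Rf\,d\mu\le\frac{32\,\tau\sqrt{mD}}{\kappa\beta}\,\|\nabla f\|_2\sqrt{\mathcal E(\mu)}\le\delta\,\|\nabla f\|_2\sqrt{\mathcal E(\mu)}.\tag{14}$$

**Step 6: decay of the energy.** We first check that every $\mu_j$ has finite energy. Suppose $\mu_j$ has, and let $f$ be a test function built from $\mu_{j+1}$. The Fourier transform of a Gaussian density lies in $[0,1]$, so $\|\nabla f\|_2^2\le\int f\,d\mu_{j+1}$. By (13), (14) and Proposition 1, this integral is at most $2\|\nabla f\|_2\sqrt{\mathcal E(\mu_j)}$. Letting the Gaussian shrink gives $\mathcal E(\mu_{j+1})\le4\mathcal E(\mu_j)$.

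Now let $\mu=\sum_{j=0}^T(1+\delta)^j\mu_j$. Sum (13) with $f=U_\mu$. Apply Proposition 1, where $\beta^2/5=20\delta$, and the limit of (14):
$$\mathcal E(\mu)\le\int U_\mu\,d\mu_0+(1+\delta)^2(1-19\delta)\,\mathcal E(\mu)\le\sqrt{\mathcal E(\mu_0)\mathcal E(\mu)}+(1-\delta)\,\mathcal E(\mu).$$
Since $G$ is positive, it follows that
$$(1+\delta)^{2T}\mathcal E(\mu_T)\le\mathcal E(\mu)\le\mathcal E(\mu_0)/\delta^2.$$

For two points in the support of $\mu_T$, we have $G(\xi-\xi')\ge e^{-O(m\Lambda)}$. By (12), the mass of $\mu_T$ is thus at most $(1+\delta)^{-T}e^{O(m\Lambda)}$. Summing over the choices of Step 1 bounds the probability by
$$\exp\big(-C_1m\Lambda/200+O(m\Lambda)\big).$$
This is at most $e^{-30\Lambda}$ for $C_1$ large. ∎

## Proof of Theorem 1

Let $N=T(\lceil4\Lambda/\tau^2\rceil+3)$. For $C_0$ large, (5) shows that $N$ is at most the threshold in the theorem, and that $N\le e^{20\Lambda}$. With probability at least $0.95-e^{-10\Lambda}\ge0.9$, the conclusion of Proposition 2 holds and the event of Proposition 3 occurs for no $i\le N$.

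Suppose that, in addition, $d(N)\ge(1+\varepsilon)d^*$. Then $x(0),\dots,x(N)$ are all regular. Each long step is therefore followed by another one within $T$ steps, so more than $4\Lambda/\tau^2$ of the first $N$ steps have $h>\tau$. By (2), each of them divides $d^2$ by at least $1+\tau^2\ge e^{\tau^2/2}$. This gives $d(N)<e^{-\Lambda}d(0)\le d^*$, a contradiction. The claim extends to later iterates because $d$ is non-increasing. ∎

## Proof of Theorem 2

Let $g(y)=\min_ja_j\cdot y$. At a boundary point $du$, put $\ell=1/d=g(u)$. Generate the random plane with a standard Gaussian vector $v$ of $u^\perp$. Note that $D\ge L$, and that $L$ is larger than any given absolute constant if $C_2$ is large.

If the direction changes, write $u'=y/\|y\|$ with $y=\pm v+\lambda u$, and put $t=1/\|y\|$. Otherwise put $t=0$. With $n^*=x^*/d^*$, and since $\cos\theta>0$,
$$\cos\theta'-\cos\theta\le\min(1,\ t\,|n^*\cdot v|).\tag{15}$$
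We show that a large $t$ has to be paid for by a large increase of $\ell$.

For $\rho>0$ and $\eta\ge0$, define
$$A(\rho,\eta)=\{v:\ \exists\,y\in v+\mathbb Ru,\ \ \|y\|\le\rho,\ \ g(y)-\ell\|y\|\ge\eta\}.$$
These sets are compact, and the defining condition is jointly convex in $(v,\rho,\eta)$. If $t\ge1/\rho$, then one of $\pm v$ lies in $A(\rho,0)$. If $v\in A(\rho,\eta)$, then (4) gives $\ell'-\ell\ge\eta/(2\rho)$.

**Claim.** *For a small absolute $c_3>0$, if $\mathbb P(A(\rho,0))\ge e^{-c_3L}$, then $\mathbb P(A(L\rho,1))\ge e^{-21L}$.*

Put $\sigma_j=a_j\cdot u-\ell\ge0$ and $z_j=a_j\cdot v$. For $y=v+\lambda u$,
$$a_j\cdot y-\ell\|y\|=z_j+\lambda\sigma_j-\frac{\ell\|v\|^2}{\|y\|+\lambda}.\tag{16}$$
Let $j_0$ satisfy $\sigma_{j_0}=0$. The events $\|v\|^2<D/4$ and $z_{j_0}>\sqrt L$ have probability $e^{-\Omega(L)}$. So $A(\rho,0)$ contains a vector outside both, and (16) gives
$$\rho\ge\sqrt D/2,\qquad \ell D/\rho\le8\sqrt L.\tag{17}$$

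Let $I=\{j:\rho\sigma_j\le1/5\}$. Take at most $L$ indices of $I$. The covariance of the corresponding $z_j$ is their Gram matrix minus $bb^\top$, where $b_j=a_j\cdot u$. By (17) and $\ell\le1/d^*$,
$$\|b\|\le\sqrt L\Big(\ell+\frac1{5\rho}\Big)\le\frac12 .$$
This covariance thus has its eigenvalues in $[1/4,2]$.

On $A(\rho,0)$, (16) gives $z_j\ge-1/5$ for all $j\in I$. For $L$ such indices, the distance from $(z_j)$ to $[-1/5,\infty)^L$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Its mean is $\Omega(\sqrt L)$, since each variance is at least $1/4$. By Gaussian concentration, it vanishes with probability $e^{-\Omega(L)}$. For $c_3$ small, we conclude that $|I|<L$.

Now consider the event
$$z_j\ge2\ \ (j\in I),\qquad z_j\ge2-L/10\ \ (j\notin I),\qquad\|v\|^2\le\sqrt L\,D/8 .$$
Bounding the density from below on $[2,3]^I$ shows that the first condition has probability at least $e^{-20L}$. The other two fail with probability at most
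$$m\,e^{-(L/10-2)^2/4}+e^{-\Omega(\sqrt LD)}\le\tfrac12e^{-20L}.$$
On this event take $\lambda=L\rho/2$. By (17), $\|y\|\le L\rho$ and the last fraction in (16) is at most $1$. For $j\notin I$ we have $\lambda\sigma_j\ge L/10$. So (16) is at least $1$ for every $j$, which proves the claim.

**Comparison of $t$ and $\ell'-\ell$.** By joint convexity,
$$\Big(1-\frac1L\Big)A(\rho,0)+\frac1LA(L\rho,1)\subset A(2\rho,1/L).$$
Gaussian measures are log-concave [20]: $\mathbb P((1-\alpha)A+\alpha B)\ge\mathbb P(A)^{1-\alpha}\mathbb P(B)^\alpha$ for convex $A,B$ and $0<\alpha<1$. Whenever $\mathbb P(A(\rho,0))\ge e^{-c_3L}$, the claim therefore gives
$$\mathbb P\Big(\ell'-\ell\ge\frac1{4L\rho}\Big)\ge e^{-21}\,\mathbb P(A(\rho,0))\ge\frac{e^{-21}}2\,\mathbb P\Big(t\ge\frac1\rho\Big).$$

The sets $A(\rho,0)$ increase with $\rho$. Let $t_0$ be the supremum of $1/\rho$ over the values of $\rho$ just considered, or $0$ if there is none. Then $\mathbb P(t>t_0)\le2e^{-c_3L}$, and integrating the last inequality gives
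$$\mathbb E\min(t,t_0)\le8e^{21}L\;\mathbb E[\ell'-\ell].$$
Also $\mathbb P(|n^*\cdot v|>\sqrt L)\le2e^{-L/2}$. With $C_2\ge16e^{21}$ and $c_2$ small, (15) yields
$$\mathbb E[\cos\theta'-\cos\theta]\le\frac{d^*}2\,\mathbb E[\ell'-\ell]+\frac12e^{-c_2L}.$$

Sum over $N$ iterations and use $d^*\ell(N)\le\cos\theta(N)$:
$$\mathbb E[\cos\theta(N)]\le\cos\theta(0)+\frac12\,\mathbb E[\cos\theta(N)]+\frac N2e^{-c_2L}.$$
Rearranging proves the theorem. ∎

## Proof of Proposition 4

This is the standard rotation-invariance argument. We may assume $J+1<D-1$. Let $R$ be the random map, and let $E_j$ be the span of $x(0)$ and of the first $j$ new vectors, padded to dimension $j+1$. Count the output as one more vector.

Reveal to the attacker the restriction of $R^{-1}$ to $E_j$, which determines every answer so far. Given this information, the component of $x^*$ in $E_j^\perp$ has a uniform direction. Whatever vector is chosen next, the expected squared norm of that component is multiplied by $(D-2-j)/(D-1-j)$.

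The product over $0\le j\le J$ telescopes to $1-(J+1)/(D-1)$. The output lies in $E_{J+1}$, so
$$\mathbb E[\sin^2\theta]\ge\sin^2\theta(0)\Big(1-\frac{J+1}{D-1}\Big),$$
which implies the claim. ∎
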